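\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\tg}{\tau^{\mathrm{geo}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_{\infty}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{\textbf{Sharp Stein Kernel Bounds on $\mathbb{S}^1$\\ and an Extension to Closed Manifolds}}
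\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study bounds on the Wasserstein metric in terms of a weighted $L^1$ norm of the gradient of a Lipschitz density ratio, for targets with a continuous positive density. On the circle we characterise all continuous weights for which such a bound holds, and replace the weight in a theorem of Lewis by a strictly smaller, minimal one. We then construct a geodesic Stein kernel which gives a bound on every closed Riemannian manifold, with no positivity condition on the Bakry--\'Emery tensor. Its mean is asymptotically optimal for densities proportional to $e^{-n\psi}$, when $\psi$ is $C^2$ with a unique, non-degenerate global minimum. For rotationally symmetric targets on $\mathbb{S}^d$, $d\geq2$, we determine the best constant weight to within a factor of $7$. For the von Mises--Fisher distribution this constant has order $(d(d+\kappa))^{-1/2}$, uniformly in the dimension $d\geq 1$ and the concentration $\kappa\geq0$.
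\end{abstract}

\section{Introduction}

Stein's method \cite{stein} estimates the distance between two distributions by means of an operator that characterises one of them. Our interest is in the Wasserstein metric
\[ d_W(X,Y)=\sup_{h\in W}\big|\E[h(Y)]-\E[h(X)]\big|, \]
where $W$ is the class of $1$-Lipschitz functions, the target $X\sim P$ has density $p$, and $Y\sim Q$ has density $\pi_0p$. When both densities are known, the argument has three stages:
\begin{enumerate}
\item Solve the Stein equation of $P$ for each $h\in W$.
\item Integrate by parts, so that the solution is paired with $\nabla\pi_0$.
\item Dominate the solution by a function $w$ that does not depend on $h$.
\end{enumerate}
The outcome is an inequality
\begin{equation}\label{eq:admissible}
d_W(X,Y)\leq \E\big[w(X)|\nabla\pi_0(X)|\big]=\E\big[w(Y)|\nabla\log\pi_0(Y)|\big].
\end{equation}
We call a Borel function $w\geq0$ an \emph{admissible weight} for $P$ if \eqref{eq:admissible} holds whenever $\pi_0$ is Lipschitz. The smallest admissible constant is the \emph{Stein factor} $C(P)$. This paper asks how small an admissible weight can be, first on the circle and then on a general closed manifold.

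\subsection{Motivation and Background}

On an interval, Ley, Reinert and Swan \cite{lrs} showed that the classical Stein kernel is admissible; see \cite{mrs} for related bounds on $\R^d$. Lewis \cite[Theorem 4.2]{lewis} carried their result to $\Sp^1$. Let $\mu$ be the mean angle of $X$, so that $\E[\sin(X-\mu)]=0$, and take coordinates in $(\mu-\pi,\mu+\pi)$. His theorem states that
\begin{equation}\label{eq:lewis}
|\E[\tau^c(X)\pi_0'(X)]|\leq d_W(X,Y)\leq\E[|\alpha(X)\tau^c(X)\pi_0'(X)|],
\end{equation}
where the circular Stein kernel $\tau^c$ and the product $\alpha\tau^c$ are
\[ \tau^c(x)=\frac1{p(x)}\int_{\mu-\pi}^x\sin(\mu-y)p(y)\,dy,\qquad (\alpha\tau^c)(x)=\frac1{p(x)}\int_{\mu-\pi}^x(\E[X]-y)p(y)\,dy. \]
Thus $\alpha\tau^c$ is the classical kernel of the interval obtained by cutting the circle at $\mu+\pi$. It makes no use of the periodicity of the test functions, and the construction is confined to dimension one. Moreover, the lower bound vanishes whenever $X$ and $Y$ have the same mean angle. On $\Sp^1$ there is also an exact formula for $d_W$ in terms of distribution functions \cite{cm}, the idea of which we shall use.

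In higher dimensions the available bounds come from diffusions; see \cite{llbf,thompson}. Writing $p=e^{-\phi}$, Le, Lewis, Bharath and Fallaize \cite{llbf} obtain $C(P)\leq1/K$ provided that
\begin{equation}\label{eq:BE}
\Ric+\Hess\,\phi\geq K>0.
\end{equation}
For the von Mises--Fisher distribution on $\Sp^d$, this restricts the concentration to $\kappa<d-1$. Coupling by reflection, as in the gradient estimates of Wu \cite{wu}, gives constant weights without \eqref{eq:BE}. However, the resulting constant (the integral in Proposition \ref{prop:reflection}) grows exponentially in $\kappa$ for this family. Logarithmic Sobolev inequalities, which are known for the von Mises distribution at every concentration \cite{vmlsi}, also bound $d_W$ by the theorem of Otto and Villani \cite{ov}, but they do so through the $L^2$ norm of $\nabla\log\pi_0$ rather than the $L^1$ norm.

\subsection{Main Results}

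Let $\rho_z$ be the geodesic distance from $z$. For $a,b\in\Sp^1$ we put
\[ \Delta(a,b)=\max_{z\in\Sp^1}\int_a^b\big(\E[\rho_z(X)]-\rho_z(y)\big)p(y)\,dy. \]
Our first result sharpens both sides of \eqref{eq:lewis}. Here and throughout, $p$ is continuous and strictly positive.

\medskip\noindent
\textbf{Theorem \ref{thm:circle}.} \textit{A continuous weight $w$ on $\Sp^1$ is admissible if and only if
\[ w(a)p(a)+w(b)p(b)\geq\Delta(a,b)\quad\text{for all }a,b. \]
The least such weight vanishing at a point $o$ is $\tau_o^*=\Delta(o,\cdot)/p$. For $o=\mu+\pi$ it is strictly smaller than $|\alpha\tau^c|$ at every other point. There is an accompanying lower bound which is never smaller than that in \eqref{eq:lewis}, and which equals $d_W(X,Y)$ if $\pi_0\geq1$ on an arc and $\pi_0\leq1$ elsewhere.}
\medskip

The gain over $|\alpha\tau^c|$ is a factor of two for the uniform distribution, and the pointwise gain is unbounded within the Bingham family. To leave dimension one we introduce the \emph{geodesic Stein kernel} $\tg(x)$, which is a supremum of classical Stein kernels along minimising geodesics through $x$ (Definition \ref{def:geo}).

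\medskip\noindent
\textbf{Theorems \ref{thm:manifold} and \ref{thm:asymptotic}.} \textit{On every closed Riemannian manifold, and for every Lipschitz ratio $\pi_0$,
\[ d_W(X,Y)\leq\E\big[\tg(X)|\nabla\pi_0(X)|\big]. \]
Suppose that $p\propto e^{-n\psi}$, where $\psi\in C^2$ has a unique global minimum at which its Hessian has least eigenvalue $\lambda>0$. Then $n\,\E[\tg(X)]\to1/\lambda$ as $n\to\infty$, and no admissible weights achieve a smaller limit.}
\medskip

The function $\psi$ may have further local minima. In addition, $\tg$ never exceeds the reflection coupling constant, and on Einstein manifolds it never exceeds the constant $1/K$ of \cite{llbf}. Our last results concern the Stein factor itself.

\medskip\noindent
\textbf{Theorem \ref{thm:sphere} and Corollary \ref{cor:vmf}.} \textit{Let $P$ be rotationally symmetric on $\Sp^d$, $d\geq2$. Let $\Theta$ be the colatitude of $X$, let $\tau_\Theta$ be its classical Stein kernel, and put $\sigma^2=\E[\sin^2\Theta]/d$. Then
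\[ \max\{\norm{\tau_\Theta},\sigma^2\}\leq C(P)\leq7\max\{\norm{\tau_\Theta},\sigma^2\}. \]
For the von Mises--Fisher distribution, with any $d\geq1$ and $\kappa\geq0$,
\[ \frac1{4\sqrt{d(d+\kappa)}}\leq C(P)\leq\frac{15}{\sqrt{d(d+\kappa)}}. \]}

The main external tool is Klartag's needle decomposition \cite{klartag}, which is stated below as Theorem \ref{thm:klartag}.

\medskip\noindent
\textbf{Notation and conventions.} $M$ is a closed (compact, connected and boundaryless) Riemannian manifold with dimension $d\geq1$, distance $\rho$ and diameter $D$. We fix $k\in\R$, of any sign, with $\Ric\geq(d-1)k$ on unit vectors. We take $k=0$ if $d=1$, and $k=1$ on the unit sphere $\Sp^d$ if $d\geq2$. Geodesics have unit speed. The solutions of $j''+kj=0$ with $(j(0),j'(0))=(1,0)$ and $(0,1)$ are $c_k$ and $s_k$. By the Bonnet--Myers theorem, $c_k>0$ on $[0,D/2)$ and $s_k>0$ on $(0,D)$.

We abbreviate $\Cov(h(X),g(X))$ to $\Cov(h,g)$, so that $\E[h(Y)]-\E[h(X)]=\Cov(h,\pi_0)$. Taking $\pi_0=1+\varepsilon(g-\E[g(X)])$ with $\varepsilon>0$ small shows that $w$ is admissible if and only if
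\begin{equation}\label{eq:cov}
\Cov(h,g)\leq\E[w(X)|\nabla g(X)|]\quad\text{for all $h\in W$ and all Lipschitz $g$.}
\end{equation}

\section{The Stein Operator}

All of our kernels are built from one-dimensional solutions of the Stein equation. This section collects the properties that we shall need.

\subsection{The Density Operator on an Interval}

Let $q$ be positive, continuous and integrable on a bounded interval $(a,b)$. Put $Z=\int_a^bq$, and let $U$ have density $q/Z$. The Stein operator is $\mathcal T_qf=(fq)'/q$. For Lipschitz $h$, the equation $\mathcal T_qf=\E[h(U)]-h$ has the solution
\begin{equation}\label{eq:solution}
f_h(x)=\frac1{q(x)}\int_x^b(h-\E[h(U)])q=\frac1{Zq(x)}\int_a^x\!\!\int_x^b(h(z)-h(y))q(y)q(z)\,dz\,dy.
\end{equation}
The classical Stein kernel is $\tau_q=f_{\mathrm{Id}}$; it does not change if $q$ is multiplied by a constant. With $A_i=\int_a^x(x-y)^iq(y)\,dy$ and $B_i=\int_x^b(z-x)^iq(z)\,dz$, we have
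\begin{equation}\label{eq:AB}
q(x)\tau_q(x)=\frac{A_0B_1+A_1B_0}{A_0+B_0}=\frac{A_0B_0}{A_0+B_0}\bigg(\frac{A_1}{A_0}+\frac{B_1}{B_0}\bigg).
\end{equation}
In particular, $\tau_q(x)$ is the increasing limit of the kernels of the restrictions of $q$ to compact intervals exhausting $(a,b)$. If $q=e^{-V}$ with $V\in C^1$, then
\begin{equation}\label{eq:ode}
\tau_q'(x)=V'(x)\tau_q(x)-(x-\E[U]).
\end{equation}
The first part of the next lemma is standard \cite{dobler,lrs}.

\begin{lemma}\label{lem:interval}
\begin{enumerate}[i)]
\item For Lipschitz $h$ and $g$ we have $\Cov(h(U),g(U))=\E[f_h(U)g'(U)]$ and $|f_h|\leq\norm{h'}\tau_q$.
\item Let $r$ be positive and continuous, non-decreasing on $(a,x]$ and non-increasing on $[x,b)$. Then $\tau_{rq}(x)\leq\tau_q(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identity in i) is an integration by parts, since $qf_h$ vanishes at both endpoints. The inequality follows from the double integral in \eqref{eq:solution}.

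For ii), normalise $r(x)=1$. Then $r\leq1$, so replacing $q$ by $rq$ does not increase $A_0$ or $B_0$. On each side of $x$, the function $r$ is non-increasing in the distance to $x$. By Chebyshev's integral inequality, the mean distances $A_1/A_0$ and $B_1/B_0$ do not increase either. Now apply \eqref{eq:AB}.
\end{proof}

We shall also need a uniform bound. Its proof is a two-point maximum principle of the kind used by Andrews and Clutterbuck \cite{ac}.

\begin{lemma}\label{lem:twopoint}
Let $q=e^{-V}$ with $V\in C^1([a,b])$ and $b-a\leq2L$. Let $\tilde q$ be positive, bounded and $C^1$ on $[0,L)$ with $\tilde q(0)=1$, and suppose that
\[ V'(y)-V'(x)\geq-2(\log\tilde q)'\Big(\frac{y-x}2\Big),\qquad a<x<y<b. \]
Then $\tau_q\leq\int_0^Lr\tilde q(r)\,dr$. In particular, $\tau_q\leq1/K$ if $V''\geq K>0$.
\end{lemma}
\begin{proof}
By exhaustion we may assume that $b-a<2L$. The function $\tilde\tau(r)=\tilde q(r)^{-1}\int_r^Lt\tilde q(t)\,dt$ is positive on $[0,L)$ and satisfies $\tilde\tau'=-(\log\tilde q)'\tilde\tau-r$. Fix $\beta>1$ and define
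\[ H(x,y)=\int_x^y\tau_q-2\beta\int_0^{(y-x)/2}\tilde\tau,\qquad a\leq x\leq y\leq b. \]
Suppose that $H$ has a positive maximum at $(x,y)$, and put $r=(y-x)/2>0$. We have $\partial_yH=\tau_q(y)-\beta\tilde\tau(r)$ and $\partial_xH=\beta\tilde\tau(r)-\tau_q(x)$. Since $\tau_q(a)=\tau_q(b)=0$, the maximum is interior, and so $\tau_q(x)=\tau_q(y)=\beta\tilde\tau(r)$. By \eqref{eq:ode},
\begin{align*}
\frac{d^2}{dt^2}H(x-t,y+t)\Big|_{t=0}&=\tau_q'(y)-\tau_q'(x)-2\beta\tilde\tau'(r)\\
&=\beta\tilde\tau(r)\big(V'(y)-V'(x)+2(\log\tilde q)'(r)\big)+2(\beta-1)r>0,
\end{align*}
which is impossible. Hence $H\leq0$. Dividing by $y-x$, and letting $y\downarrow x$ and then $\beta\downarrow1$, gives $\tau_q(x)\leq\tilde\tau(0)$. For the last claim take $\tilde q(r)=e^{-Kr^2/2}$.
\end{proof}

\subsection{The Inverse Operator on the Circle}

Let $M=\Sp^1$ and fix $o\in\Sp^1$. For $h\in W$, the function
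\[ G_h(x)=\int_o^x(\E[h(X)]-h(y))p(y)\,dy \]
is well defined on the circle, because the integrand has total integral zero. The solutions of $\mathcal T_pf=\E[h(X)]-h$ are the functions $(G_h-c)/p$ with $c\in\R$. For every such $c$ and every absolutely continuous $g$ on $\Sp^1$, integration by parts gives
\begin{equation}\label{eq:parts}
\Cov(h,g)=\int_{\Sp^1}(G_h-c)g'\,dx.
\end{equation}
The next lemma identifies the extremal test functions. It is a special case of the description of $d_W$ on the circle by distribution functions \cite{cm}, and we include a proof for completeness.

\begin{lemma}\label{lem:arc}
Let $u\in L^1(\Sp^1)$ have integral zero, and suppose that $u\geq0$ on an arc and $u\leq0$ on its complement. Then $\sup_{h\in W}\int hu\,dx=\max_z\int\rho_zu\,dx$.
\end{lemma}
\begin{proof}
Let $G$ be a primitive of $u$. It is non-decreasing on the arc and non-increasing on the complement, so each of the sets $\{G>c\}$ and $\{G<c\}$ is connected or empty. By the intermediate value theorem there is a $z$ with $G(z)=G(z+\pi)$; call this value $c$. Each of the two sets then lies in one of the open half-circles bounded by $z$ and $z+\pi$. If both are non-empty and lie in the same half, we move $z$ to a point of that half which lies between them, keeping $c$ fixed. They now lie in opposite halves. After exchanging $z$ and $z+\pi$ if necessary, $-\rho_z'(G-c)=|G-c|$ almost everywhere. For $h\in W$ it follows that
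\[ \int hu\,dx=-\int h'(G-c)\,dx\leq\int|G-c|\,dx=\int\rho_zu\,dx.\qedhere \]
\end{proof}

\section{The Stein Kernels}

We now define the two kernels that appear in our bounds, beginning with the circle.

\begin{definition}
For $o,z\in\Sp^1$, let
\[ \tau_{o,z}(x)=\frac1{p(x)}\int_o^x\big(\E[\rho_z(X)]-\rho_z(y)\big)p(y)\,dy. \]
The \emph{minimal circular kernel} based at $o$ is $\tau_o^*(x)=\max_z\tau_{o,z}(x)=\Delta(o,x)/p(x)$.
\end{definition}

If $A$ is the arc from $a$ to $b$, then Lemma \ref{lem:arc} with $u=(P(A)-\mathbf 1_A)p$ yields
\begin{equation}\label{eq:Delta}
\Delta(a,b)=\sup_{h\in W}|G_h(b)-G_h(a)|.
\end{equation}

\begin{example}
Let $P$ be uniform, with $\mu=0$ and $o=\pi$. Here $\E[\rho_z(X)]=\pi/2$, and the best choice of $z$ is the midpoint of the arc $(-\pi,x)$. This gives
\[ \tau_o^*(x)=\frac{\pi^2-x^2}4,\qquad\text{whereas}\qquad(\alpha\tau^c)(x)=\frac{\pi^2-x^2}2. \]
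\end{example}

\begin{example}
Let $p(x)\propto e^{\zeta\cos^2x}$ be a Bingham density, with $\mu=0$ and $o=\pi$. By symmetry, $p(0)(\alpha\tau^c)(0)=\frac12\E|X|=\pi/4$. On the other hand, for $h\in W$,
\[ G_h(0)=\frac12\int_0^\pi(h(y)-h(-y))p(y)\,dy\leq\frac12\E\big[\min\{|X|,\pi-|X|\}\big]. \]
Hence $\tau_o^*(0)/(\alpha\tau^c)(0)\to0$ as $\zeta\to\infty$.
\end{example}

On a general manifold we restrict $p$ to a geodesic and multiply it by a model Jacobian. The model Jacobians are the usual ones of comparison geometry; see for example \cite{milman}.

\begin{definition}\label{def:geo}
A \emph{model needle} at $x\in M$ consists of a minimising geodesic $\gamma:[a,b]\to M$ with $a<0<b$ and $\gamma(0)=x$, together with a function $j=c_k+\xi s_k$, $\xi\in\R$, which is positive on $[a,b]$. Its density is $q(t)=p(\gamma(t))j(t)^{d-1}$. The \emph{geodesic Stein kernel} of $P$ is
\[ \tg(x)=\sup\tau_q(0), \]
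where the supremum runs over all model needles at $x$.
\end{definition}

Model needles, parametrised by $(\gamma'(0),a,b,\xi)$, form a $\sigma$-compact metric space on which $\tau_q(0)$ is continuous. The sets $\{\tg>t\}$ are therefore $\sigma$-compact, and $\tg$ is Borel. Note that $\tg$ does not involve the normalising constant of $p$. On $\Sp^d$ it has a simple meaning: choose a pole, condition $P$ on the meridian through $x$, evaluate the classical kernel at $x$, and take the supremum over poles.

\begin{proposition}\label{prop:reflection}
Let $\phi=-\log p$ be $C^1$. Let $\eta$ be continuous on $[0,D/2]$, and suppose that $(\phi\circ\gamma)'(r)-(\phi\circ\gamma)'(-r)\geq2\eta(r)$ for every minimising geodesic $\gamma:[-r,r]\to M$. Then
\[ \tg\leq\int_0^{D/2}r\,c_k(r)^{d-1}\exp\bigg(-\int_0^r\eta\bigg)dr. \]
Also, if $\phi$ is $C^2$ and $(d-1)k+\Hess\,\phi\geq K>0$, then $\tg\leq1/K$.
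\end{proposition}
\begin{proof}
Take a model needle, write $q=e^{-V}$, and consider two parameter values at distance $2r$. We move the origin to their midpoint and rescale $j$, which then again has the form $c_k+\xi s_k$. From $c_k'=-ks_k$, $s_k'=c_k$ and $c_k^2+ks_k^2=1$ we obtain
\[ \frac{j'(-r)}{j(-r)}-\frac{j'(r)}{j(r)}=-2\frac{c_k'(r)}{c_k(r)}+\frac{2\xi^2s_k(r)}{c_k(r)j(r)j(-r)}\geq-2\frac{c_k'(r)}{c_k(r)}. \]
So Lemma \ref{lem:twopoint} applies with $L=D/2$ and $\tilde q(r)=c_k(r)^{d-1}\exp(-\int_0^r\eta)$. The second claim follows from the same lemma, because
\begin{equation}\label{eq:convex}
V''=(\phi\circ\gamma)''+(d-1)\big(k+(j'/j)^2\big)\geq(\phi\circ\gamma)''+(d-1)k.
\end{equation}
\end{proof}

\begin{remark}
The constants in this proposition are not new. The first is of the form produced by reflection coupling (cf.\ \cite{wu}), and on an Einstein manifold the second is that of \cite{llbf}. The proposition shows that $\tg$ lies below both. It also shows that $\tg$ is always bounded, since by \eqref{eq:solution} it is at most $(\max p/\min p)^2$ times the geodesic kernel of the uniform distribution.
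\end{remark}

\section{Bounding of the Wasserstein Distance}

\subsection{Main Theorems}

We treat the circle first.

\begin{theorem}\label{thm:circle}
Let $X$ and $Y$ have densities $p$ and $\pi_0p$ on $\Sp^1$, where $p$ is continuous and positive and $\pi_0$ is absolutely continuous. For every $o\in\Sp^1$,
\begin{equation}\label{eq:main}
\max_{z\in\Sp^1}\E[\tau_{o,z}(X)\pi_0'(X)]\leq d_W(X,Y)\leq\E[\tau_o^*(X)|\pi_0'(X)|].
\end{equation}
Furthermore:
\begin{enumerate}[a)]
\item The lower bound is an equality if $\pi_0\geq1$ on an arc and $\pi_0\leq1$ on its complement.
\item A continuous $w\geq0$ is admissible if and only if
\begin{equation}\label{eq:pair}
w(a)p(a)+w(b)p(b)\geq\Delta(a,b)\quad\text{for all }a,b\in\Sp^1.
\end{equation}
Consequently, $\tau_o^*$ is the least continuous admissible weight that vanishes at $o$, and $C(P)=\max_{a,b}\Delta(a,b)/(p(a)+p(b))$.
\item If $o=\mu+\pi$, then $\tau_o^*<|\alpha\tau^c|$ on $\Sp^1\setminus\{o\}$, so the upper bound is strictly smaller than that in \eqref{eq:lewis} unless $Q=P$. The lower bound is at least that in \eqref{eq:lewis}.
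\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:parts}, $\E[\tau_{o,z}(X)\pi_0'(X)]=\E[\rho_z(Y)]-\E[\rho_z(X)]$. This proves the lower bound, and a) is Lemma \ref{lem:arc} with $u=(\pi_0-1)p$. Since $G_h(o)=0$, equation \eqref{eq:Delta} gives $|G_h|\leq\tau_o^*p$ for $h\in W$. The upper bound now follows from \eqref{eq:parts} with $c=0$.

For b), let $w$ be admissible and let $a\neq b$. In \eqref{eq:cov}, take $g$ to be the indicator of the arc from $a$ to $b$, with each jump replaced by a linear piece of width $\varepsilon$. As $\varepsilon\to0$ we find $G_h(a)-G_h(b)\leq w(a)p(a)+w(b)p(b)$ for all $h\in W$, which is \eqref{eq:pair}. Conversely, assume \eqref{eq:pair} and let $h\in W$. By \eqref{eq:Delta},
\[ \sup_a\big(G_h(a)-w(a)p(a)\big)\leq\inf_b\big(G_h(b)+w(b)p(b)\big). \]
Any $c$ between these two numbers satisfies $|G_h-c|\leq wp$, and \eqref{eq:parts} gives \eqref{eq:cov}. The two consequences follow on taking $a=o$, and on taking $w$ constant.

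For c), identify $\Sp^1\setminus\{o\}$ with $(\mu-\pi,\mu+\pi)$. For $x$ in this interval, \eqref{eq:solution} gives
\[ p(x)\tau_o^*(x)\leq\iint_{y<x<z}\rho(y,z)p(y)p(z)\,dy\,dz<\iint_{y<x<z}(z-y)p(y)p(z)\,dy\,dz=p(x)(\alpha\tau^c)(x). \]
The inequality is strict because the pairs with $z-y>\pi$ have positive measure. Finally, \eqref{eq:parts} shows that $\E[\tau^c(X)\pi_0'(X)]=\E[\sin(Y-\mu)]-\E[\sin(X-\mu)]$, while
\[ \sin(x-\mu)=-\frac14\int_{\Sp^1}\rho_z(x)\sin(z-\mu)\,dz,\qquad\frac14\int_{\Sp^1}|\sin(z-\mu)|\,dz=1. \]
Hence $|\E[\tau^c(X)\pi_0'(X)]|\leq\max_z|\E[\rho_z(Y)]-\E[\rho_z(X)]|$. The absolute value on the right may be dropped, since $\rho_{z+\pi}=\pi-\rho_z$.
\end{proof}

In higher dimensions we shall not solve the Stein equation on the whole manifold. We split $M$ into geodesics to which $P$ and $Q$ give equal mass, and solve it on each geodesic separately. The splitting is provided by the following result, which is \cite[Theorem 1.2]{klartag} for the volume measure and $N=d$. We have written the needle density $e^{-\Psi}$ of \cite[Definition 1.1]{klartag} as $\ell^{d-1}$.

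\begin{theorem}[Klartag]\label{thm:klartag}
Let $d\geq2$, and let $f$ be integrable with $\int_Mf\,d\vol=0$. There are a measure space $(\Omega,\nu)$ and measures $m_I$, $I\in\Omega$, on $M$ with $\vol(A)=\int_\Omega m_I(A)\,d\nu(I)$ for all measurable $A$, such that the following holds for $\nu$-almost every $I$. We have $\int f\,dm_I=0$, and $m_I$ is either concentrated at a point, or is the image of $\ell(t)^{d-1}dt$ under a minimising geodesic $\gamma:(a,b)\to M$, where $\ell$ is smooth and positive and $\ell''+k\ell\leq0$.
\end{theorem}

The conclusion is also true for $d=1$. Indeed, by the intermediate value theorem $f$ has integral zero over some half-circle, and we may use this half-circle and its complement with $\ell=1$.

The decomposition depends on $Q$ and is not explicit. Lemma \ref{lem:interval} ii) is what allows us to remove this dependence from the final bound.

\begin{theorem}\label{thm:manifold}
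Let $X$ and $Y$ have densities $p$ and $\pi_0p$ on a closed Riemannian manifold, where $p$ is continuous and positive and $\pi_0$ is Lipschitz. Then
\[ d_W(X,Y)\leq\E\big[\tg(X)|\nabla\pi_0(X)|\big]. \]
\end{theorem}
\begin{proof}
Apply the decomposition to $f=(\pi_0-1)p$, and let $h\in W$. It suffices to prove that
\begin{equation}\label{eq:needle}
\int hf\,dm_I\leq\int\tg|\nabla\pi_0|\,p\,dm_I
\end{equation}
for almost every $I$, since we can then integrate against $\nu$. For almost every $I$, the measure $m_I$ is finite and gives no mass to the null set on which $\pi_0$ is not differentiable. If $m_I$ is concentrated at a point, the left side of \eqref{eq:needle} is zero.

Otherwise, put $q=(p\circ\gamma)\ell^{d-1}$, and let $U$ have density proportional to $q$. The condition $\int f\,dm_I=0$ says that $\E[\pi_0(\gamma(U))]=1$. Since $h\circ\gamma$ is $1$-Lipschitz, Lemma \ref{lem:interval} i) gives
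\[ \int hf\,dm_I=\Cov\big(h(\gamma(U)),\pi_0(\gamma(U))\big)\int_a^bq\leq\int_a^b\tau_q(t)|\nabla\pi_0(\gamma(t))|q(t)\,dt. \]

It remains to show that $\tau_q(t)\leq\tg(\gamma(t))$. After a translation and a rescaling, we may assume that $t=0$ and $\ell(0)=1$. Let $j=c_k+\ell'(0)s_k$, and let $J$ be the largest subinterval of $(a,b)$ containing $0$ on which $j>0$. The function $\ell'j-\ell j'$ vanishes at $0$, and on $J$ its derivative is $j(\ell''+k\ell)\leq0$. Thus, on $J$, the ratio $\ell/j$ is non-decreasing to the left of $0$ and non-increasing to the right. In particular $j\geq\ell$ on $J$, and as $\ell>0$ on $(a,b)$ this forces $J=(a,b)$. By Lemma \ref{lem:interval} ii) with $r=(\ell/j)^{d-1}$,
\[ \tau_q(0)\leq\tau_{(p\circ\gamma)j^{d-1}}(0)\leq\tg(\gamma(0)). \]
In the last step we have exhausted $(a,b)$ by compact intervals, on each of which $(\gamma,j)$ is a model needle.
\end{proof}

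The supremum in Definition \ref{def:geo} might appear wasteful. The next theorem shows that, for a target concentrating at a non-degenerate mode, it loses nothing in the mean to leading order.

\begin{theorem}\label{thm:asymptotic}
Let $\psi\in C^2(M)$ have a unique global minimum $x_0$, and suppose that $\Hess\,\psi(x_0)$ has least eigenvalue $\lambda>0$. For real $n>0$, let $X_n$ have density proportional to $e^{-n\psi}$ and geodesic Stein kernel $\tg_n$. Then, for every continuous $F\geq0$,
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}n\,\E[\tg_n(X_n)F(X_n)]\leq F(x_0)/\lambda.
\end{equation}
If $w_n$ is any admissible weight for $X_n$, then $\liminf_nn\,\E[w_n(X_n)]\geq1/\lambda$. In particular, $n\,\E[\tg_n(X_n)]\to1/\lambda$.
\end{theorem}
\begin{proof}
We may assume that $\psi(x_0)=0$, so that $\int e^{-n\psi}d\vol\geq cn^{-d/2}$ for $n\geq1$. Here and below, $c$ and $C$ are positive constants that do not depend on $n$, on the point $x$ or on the needle. Let $\mathcal B(r)$ be the open ball of radius $r$ about $x_0$, and for small $r$ let $\beta(r)>0$ be the minimum of $\psi$ outside $\mathcal B(r)$. For a model needle we use the density $q=e^{-n\psi\circ\gamma}j^{d-1}$.

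\emph{Away from $x_0$.} Fix a small $r>0$, and take a model needle at $x\notin\mathcal B(2r)$. The two halves of $\gamma$ cannot both meet $\mathcal B(r)$. For if $\gamma(s),\gamma(t)\in\mathcal B(r)$ with $s<0<t$, then $|s|,t>r$, whereas $t-s=\rho(\gamma(s),\gamma(t))<2r$.

If one half meets $\mathcal B(r)$, we orient the needle so that this half is $\gamma([a,0])$. Then $a<-r$, and $j(-r)>0$ gives $\xi<c_k(r)/s_k(r)$. If neither half meets $\mathcal B(r)$, we orient the needle so that $\xi\leq0$. In both cases $j\leq C$ and $\psi\circ\gamma\geq\beta(r)$ on $[0,b]$. By \eqref{eq:AB}, $e^{-n\psi(x)}\tau_q(0)\leq DB_0\leq Ce^{-n\beta(r)}$. Therefore
\begin{equation}\label{eq:far}
\E\big[\tg_n(X_n)\mathbf 1\{X_n\notin\mathcal B(2r)\}\big]\leq Cn^{d/2}e^{-n\beta(r)}.
\end{equation}

\emph{Near $x_0$.} Fix $0<\lambda'<\lambda$. Choose a small $\delta$ with $\Hess\,\psi\geq\lambda'$ on $\mathcal B(3\delta)$, and then $\varepsilon<\delta$ with $\psi\leq\beta(\delta)/2$ on $\mathcal B(2\varepsilon)$. Take a model needle at $x\in\mathcal B(\varepsilon)$, and let $\bar q$ be the restriction of $q$ to $|t|<2\delta$. By \eqref{eq:convex} and Lemma \ref{lem:twopoint}, $\tau_{\bar q}(0)\leq(n\lambda'+(d-1)k)^{-1}$ for large $n$.

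To control the discarded part, suppose that $b>2\delta$ and put $\lVert j\rVert=\max_{[0,D]}|j|$. As $\gamma$ is minimising, $\gamma(t)\notin\mathcal B(\delta)$ for $t\geq2\delta$. For $i=0,1$ we thus have
\[ \int_{2\delta}^bt^iq\,dt\leq Ce^{-n\beta(\delta)}\lVert j\rVert^{d-1},\qquad\int_0^\varepsilon t^iq\,dt\geq e^{-n\beta(\delta)/2}\int_0^\varepsilon t^i|j|^{d-1}dt\geq ce^{-n\beta(\delta)/2}\lVert j\rVert^{d-1}. \]
The last inequality follows from homogeneity and compactness, since the solutions of $j''+kj=0$ form a two-dimensional space and no non-zero solution vanishes on an interval. The same estimates hold on the negative half. Hence passing from $\bar q$ to $q$ multiplies each of $A_0,A_1,B_0,B_1$ by a factor between $1$ and $1+Ce^{-n\beta(\delta)/2}$. The first expression in \eqref{eq:AB} now gives
\[ \tg_n(x)\leq\frac{(1+Ce^{-n\beta(\delta)/2})^2}{n\lambda'+(d-1)k},\qquad x\in\mathcal B(\varepsilon). \]
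Together with \eqref{eq:far} for $2r\leq\varepsilon$, this bounds the left side of \eqref{eq:limsup} by $\sup_{\mathcal B(2r)}F/\lambda'$. Let $r\downarrow0$ and then $\lambda'\uparrow\lambda$.

\emph{The lower bound.} Let $v$ be a unit eigenvector for $\lambda$, and let $z=\exp_{x_0}(-tv)$ with $t>0$ smaller than the injectivity radius. Then $\rho_z$ is smooth near $x_0$ and $\nabla\rho_z(x_0)=v$, so Laplace's method gives $n\Var(\rho_z(X_n))\to1/\lambda$. Taking $h=g=\rho_z$ in \eqref{eq:cov} shows that $\Var(\rho_z(X_n))\leq\E[w_n(X_n)]$. The final assertion follows from Theorem \ref{thm:manifold} and \eqref{eq:limsup} with $F=1$.
\end{proof}

We finish with rotationally symmetric targets on $\Sp^d$. Write $x=\mu\cos\theta+\omega\sin\theta$, where $\mu$ is the pole, $\theta\in[0,\pi]$, and $\omega\in\Sp^{d-1}$ is orthogonal to $\mu$. Suppose that $p$ depends only on $\theta$. The coordinates $(\Theta,\Xi)$ of $X$ are then independent, $\Xi$ is uniform, and $\Theta$ has density proportional to $p(\theta)\sin^{d-1}\theta$. Its classical kernel $\tau_\Theta$ is continuous, and by \eqref{eq:AB} it tends to zero at $0$ and $\pi$. Taking $h=\theta$ and $g=g(\theta)$ in \eqref{eq:cov} gives $\E[\tau_\Theta(\Theta)g'(\Theta)]\leq C(P)\E|g'(\Theta)|$ for all Lipschitz $g$. So, for every $d\geq1$,
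\begin{equation}\label{eq:radial}
\norm{\tau_\Theta}\leq C(P).
\end{equation}
For the converse we separate the two coordinates. This strategy is due to Bobkov \cite{bobkov} for Poincar\'e inequalities on $\R^d$. It was used on spheres by Barthe, Ma and Zhang \cite{bmz}, and together with a cut-off for isoperimetric inequalities by Huet \cite{huet}.

\begin{theorem}\label{thm:sphere}
Let $d\geq2$, let $P$ have a continuous, positive and rotationally symmetric density on $\Sp^d$, and put $\sigma^2=\E[\sin^2\Theta]/d$. Then the weight $5(\tau_\Theta(\theta)+\sigma^2)$ is admissible, and
\[ \max\{\norm{\tau_\Theta},\sigma^2\}\leq C(P)\leq7\max\{\norm{\tau_\Theta},\sigma^2\}. \]
\end{theorem}
\begin{proof}
If $e$ is a unit vector orthogonal to $\mu$, then $\langle X,e\rangle$ has variance $\sigma^2$. Taking $h=g=\langle\cdot,e\rangle$ in \eqref{eq:cov} gives $\sigma^2\leq C(P)$, and with \eqref{eq:radial} this proves the lower bound.

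By Theorem \ref{thm:manifold} and Proposition \ref{prop:reflection}, the Stein factor of the uniform distribution on $\Sp^{d-1}$ is at most
\begin{equation}\label{eq:uniform}
\int_0^{\pi/2}r\cos^{d-2}r\,dr\leq\frac{\pi^2}{4d}.
\end{equation}
Indeed, the integral equals $\pi^2/8$ for $d=2$ and $\pi/2-1$ for $d=3$. For $d\geq4$ it is at most $1/(d-2)\leq2/d$, because $\cos r\leq e^{-r^2/2}$.

Put $s=\E[\sin\Theta]$. Let $h\in W$ have mean zero, and let $g$ be Lipschitz. The function $\bar h(\omega)=\E[h(\Theta,\omega)]$ is $s$-Lipschitz on $\Sp^{d-1}$ and has mean zero. The mean distance from a point of a sphere is $\pi/2$, so $|\bar h|\leq\pi s/2$. Let $\chi\geq0$ be Lipschitz on $[0,\pi]$ with $\E[\chi(\Theta)]=1$, and write
\[ h(\theta,\omega)=h_1(\theta,\omega)+\chi(\theta)\bar h(\omega). \]
For each $\omega$, the function $h_1(\cdot,\omega)$ has mean zero under the law of $\Theta$, and Lipschitz constant at most $1+\frac\pi2s\norm{\chi'}$. We bound $\E[h_1g]$ by applying Lemma \ref{lem:interval} i) on each meridian.

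For the other term, let $\bar g(\omega)=\E[\chi(\Theta)g(\Theta,\omega)]$, so that $\E[\chi(\Theta)\bar h(\Xi)g(X)]=\Cov(\bar h(\Xi),\bar g(\Xi))$. For almost every $\omega$,
\[ |\nabla\bar g(\omega)|\leq\E\big[\chi(\Theta)\sin\Theta\,|\nabla^\perp g(\Theta,\omega)|\big], \]
where $\nabla^\perp g$ is the component of $\nabla g$ orthogonal to the meridian. We bound this covariance by \eqref{eq:uniform}. Adding the two terms, and using $|\nabla g|^2=(\partial_\theta g)^2+|\nabla^\perp g|^2$ with the Cauchy--Schwarz inequality, we find that
\begin{equation}\label{eq:chi}
w_\chi(\theta)=\bigg[\Big(1+\frac{\pi s}2\norm{\chi'}\Big)^2\tau_\Theta(\theta)^2+\Big(\frac{\pi^2s}{4d}\chi(\theta)\sin\theta\Big)^2\bigg]^{1/2}
\end{equation}
is admissible.

Now choose $\chi(\theta)=c/(s+\sin\theta)$, where $c$ is the normalising constant. Jensen's inequality gives $c\leq2s$, whence $\norm{\chi'}\leq2/s$ and $\chi(\theta)\sin\theta\leq2s$. Since $s^2\leq d\sigma^2$,
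\[ w_\chi^2\leq(1+\pi)^2\tau_\Theta^2+(\pi^2/2)^2\sigma^4. \]
Both remaining claims follow, as $1+\pi<5$, $\pi^2/2<5$ and $(1+\pi)^2+\pi^4/4<49$.
\end{proof}

\subsection{Applications of the Main Theorems}

\begin{example}
Let $X\sim VM(\mu_1,\kappa_1)$ and $Y\sim VM(\mu_2,\kappa_2)$ be von Mises random variables on $\Sp^1$. Then $\log\pi_0$ is a constant plus a sinusoid, so Theorem \ref{thm:circle} a) applies. Expanding $\rho_z$ in a Fourier series, and writing $a_n=I_n/I_0$ for the ratio of modified Bessel functions, we obtain
\[ d_W(X,Y)=\frac4\pi\max_{z\in\Sp^1}\sum_{n\geq1\text{ odd}}\frac{a_n(\kappa_1)\cos n(z-\mu_1)-a_n(\kappa_2)\cos n(z-\mu_2)}{n^2}. \]
For comparison, the lower bound in \eqref{eq:lewis} is zero whenever $\mu_1=\mu_2$.
\end{example}

\begin{example}
Let $p\propto e^{\zeta\cos^2\theta}$ on $\Sp^d$, with $\zeta\geq0$ and $d\geq1$. This is the Watson distribution, or the Bingham distribution when $d=1$. Along a geodesic, $\phi$ equals $-\zeta'\cos^2(t-t_0)$ plus a constant, where $0\leq\zeta'\leq\zeta$. Proposition \ref{prop:reflection} therefore applies with $\eta(r)=-\zeta\sin2r$. Using Theorem \ref{thm:manifold} and \eqref{eq:radial},
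\[ C(P)\leq\sup\tg\leq\int_0^{\pi/2}re^{\zeta\sin^2r}\cos^{d-1}r\,dr=\tau_\Theta(\pi/2)\leq C(P). \]
Equality holds throughout. Thus, in every dimension, Theorem \ref{thm:manifold} becomes false for this family if $\tg$ is multiplied by any constant less than one.
\end{example}

\begin{example}
Consider a parameter on $M$ whose likelihood is proportional to $e^{-n\psi}$, with $\psi$ fixed and as in Theorem \ref{thm:asymptotic}. Let $X_n$ follow the posterior under the uniform prior, and let $Y_n$ follow the posterior under a positive $C^1$ prior density $\varpi$. Then $\pi_0=\varpi/\E[\varpi(X_n)]$, and \eqref{eq:limsup} with $F=|\nabla\varpi|$ gives
\[ \limsup_{n\to\infty}n\,d_W(X_n,Y_n)\leq|\nabla\log\varpi(x_0)|/\lambda. \]
In the von Mises model of \cite[Example 4.5]{lewis} we have $\psi(x)=1-\cos(x-x_0)$, $n=\kappa R$ and $\varpi(x)\propto e^{\kappa^*\cos x}$. For fixed $x_0$, the constant $2\pi\kappa^*$ obtained there is replaced in the limit by $\kappa^*|\sin x_0|$.
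\end{example}

Our final application removes the restriction $\kappa<d-1$ imposed by \eqref{eq:BE}.

\begin{corollary}\label{cor:vmf}
Let $P$ be the von Mises--Fisher distribution on $\Sp^d$, with $p\propto e^{\kappa\cos\theta}$. For all $d\geq1$ and $\kappa\geq0$,
\[ \frac1{4\sqrt{d(d+\kappa)}}\leq C(P)\leq\frac{15}{\sqrt{d(d+\kappa)}}. \]
\end{corollary}
\begin{proof}
Put $\Lambda=\sqrt{d(d+\kappa)}$ and $q(\theta)=e^{\kappa\cos\theta}\sin^{d-1}\theta=e^{-V(\theta)}$.

We first prove the lower bound. Let $u=\sqrt{d/(d+\kappa)}$, so that $u\leq1$ and $\kappa u^2\leq d$. For $0<t<u$ we have $\sin t/\sin u\geq t/u$ and $\cos t-\cos u\leq u(u-t)\leq u^2\log(u/t)$. Hence $q(\pi-t)/q(\pi-u)\geq(t/u)^{2d-1}$. Since $\E[\Theta]\leq\pi/2$,
\[ \tau_\Theta(\pi-u)\geq\Big(\frac\pi2-1\Big)\int_0^u(t/u)^{2d-1}dt=\frac{\pi-2}{4\Lambda}>\frac1{4\Lambda}, \]
and we conclude by \eqref{eq:radial}.

For the upper bound, suppose that $d\geq2$, so that $d-1\geq d/2$. The maximum $T$ of $\tau_\Theta$ is attained at some $\theta\in(0,\pi)$. At that point, \eqref{eq:ode} and its derivative give $TV'(\theta)\leq\theta$ and $TV''(\theta)\leq1$, where
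\[ V'=\kappa\sin\theta-(d-1)\cot\theta,\qquad V''=\kappa\cos\theta+(d-1)(1+\cot^2\theta). \]
There are three cases.
\begin{enumerate}[i)]
\item If $\theta\leq\pi/2$, then $V'+V''\geq\kappa+\frac34(d-1)\geq\frac38\Lambda$. Thus $T\Lambda\leq\frac83(1+\frac\pi2)$.
\item If $\theta>\pi/2$ and $\kappa\leq d/4$, then $V''\geq d/4\geq\Lambda/\sqrt{20}$. Thus $T\Lambda\leq\sqrt{20}$.
\item If $\theta>\pi/2$ and $\kappa>d/4$, then $V'>0$ and
\[ (V')^2\geq\kappa^2\sin^2\theta+2\kappa(d-1)|\cos\theta|\geq\kappa d/4\geq\Lambda^2/20. \]
Thus $T\Lambda\leq\pi\sqrt{20}$.
\end{enumerate}
In every case $T^2\Lambda^2\leq20\pi^2$. Next, integration by parts gives $\kappa\E[\sin^2\Theta]=d\,\E[\cos\Theta]\leq d$. Hence $s^2\leq\E[\sin^2\Theta]\leq2d/(d+\kappa)$. Taking $\chi=1$ in \eqref{eq:chi}, we obtain
\[ C(P)^2\Lambda^2\leq20\pi^2+\pi^4/8<15^2. \]

Finally, let $d=1$. By Theorem \ref{thm:circle}, $C(P)$ is at most the maximum $T$ of the classical kernel of $e^{\kappa\cos x}$ on $(-\pi,\pi)$. By symmetry this is attained at some $x\in[0,\pi)$, and as before $T\kappa\sin x=x$ and $T\kappa\cos x\leq1$. The density is non-increasing on $[0,\pi]$, so $T\leq(\pi^2-x^2)/2$. If $x\leq\pi/2$, then $T\kappa\leq1+\pi/2<\pi$. If $x>\pi/2$, then $T\leq\pi(\pi-x)\leq\frac{\pi^2}2\sin x$. Either way $T^2\kappa\leq\pi^3/2$, and so $T^2\Lambda^2\leq\pi^4/4+\pi^3/2<7^2$.
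\end{proof}

\section{Discussion}

On the circle, Theorem \ref{thm:circle} describes every bound of the form \eqref{eq:admissible} with a continuous weight. There is no single best weight, since each $\tau_o^*$ is minimal and these weights vanish at different points. For a given $Q$ one may therefore minimise the upper bound in \eqref{eq:main} over $o$.

In higher dimensions our optimality statements are narrower. The geodesic kernel has the optimal supremum for Watson targets with $\zeta\geq0$, and an asymptotically optimal mean in the setting of Theorem \ref{thm:asymptotic}, but its supremum can be far larger than $C(P)$. For the von Mises--Fisher distribution, the model needles centred at the antipode with $\xi=0$ show that $\tg$ there attains the constant
\[ \int_0^{\pi/2}re^{\kappa(1-\cos r)}\cos^{d-1}r\,dr \]
of Proposition \ref{prop:reflection}, which is exponentially large in $\kappa$ for fixed $d$. This is why Corollary \ref{cor:vmf} requires the additional argument of Theorem \ref{thm:sphere}.

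We have not optimised the numerical constants in these two results, and we leave open the exact value of the von Mises--Fisher Stein factor for $d\geq2$ and $\kappa>0$. It would also be useful to have a two-sided estimate for families without rotational symmetry, such as the Kent distributions or the matrix Fisher distributions on $SO(m)$.

\end{document}
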